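# Exact Minimaxity of the W-GAN Under Wasserstein Contamination: A Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location estimators based on Wasserstein GANs (W-GANs) attain the minimax rate $\sqrt{p/n}\vee\epsilon$ under Wasserstein contamination, up to an unspecified constant. We ask whether they attain the minimax risk itself. We study the W-GAN with one sigmoid layer when $p\to\infty$, $p/n\to0$ and $\epsilon=\tau\sqrt{p/n}$, and find a phase transition. For contamination of any order $q>1$, there is a range $0\le\tau\le\tau_1$ in which the estimator is asymptotically the mean of the contaminated sample and attains the exact minimax squared error $p/n+\epsilon^2$. For large $\tau$ it is suboptimal by a constant factor. For $q=1$ the estimator is exactly minimax when $\tau\to0$, but the range can collapse: with a large weight bound and $n\ge5^p$, it is suboptimal at every $\tau>0$. The proofs treat the discriminator's objective as a spherical spin glass in which the contamination is a low-rank spike.

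## 1 Introduction

A robust estimator should remain accurate when the distribution of the data deviates slightly from a model. Under Wasserstein contamination, every observation may be displaced, subject to a bound $\epsilon$ on a moment of the displacement. Liu and Loh (2021), building on Gao et al. (2019), showed that a W-GAN with norm-constrained discriminators estimates a Gaussian mean in $\mathbb R^p$ from $n$ such observations with error $O(\sqrt{p/n}\vee\epsilon)$. They also showed that this order cannot be improved.

A rate does not say how much accuracy is lost by using the W-GAN. The usual analysis passes through a triangle inequality, which loses constant factors in both the sampling error and the bias. Some loss is real: we will see that the population version of the W-GAN has worst-case bias strictly larger than $\epsilon$. It is therefore natural to expect a loss whenever the bias is comparable to the sampling error.

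In high dimensions this expectation is wrong. Write $\epsilon=\tau\sqrt{p/n}$, and let $B$ bound the weights of the discriminator. No estimator has worst-case squared error asymptotically below $p/n+\epsilon^2$. We prove the following.

- For contamination of order $q>1$ and $\tau\le\tau_1(B,q)$, the W-GAN attains this value.
- For every $q\ge1$ and $\tau\ge\tau_2(B,q)$, it does not.
- For $q=1$, its error is at most $(1+o(1))\sqrt{p/n}+C_B\epsilon$. However, if $B$ is large and $n\ge5^p$, it misses the minimax value at every $\tau>0$.

The first result is an effect of sampling noise. The discriminator can fit the noise about equally well in many nearly orthogonal directions. These directions compete with those that reveal the contamination. Below a critical radius the noise wins, and the generator responds only to the mean displacement.

Section 2 describes the model and earlier work. Sections 3 and 4 give a general upper bound and a general lower bound, which Section 5 applies to Wasserstein balls. Section 6 lists what remains open. All proofs are in the appendices.

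**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^p$, and $P_\theta=\mathcal N(\theta,I_p)$. The letter $N$ denotes a standard normal scalar, with density $\phi$. We set
$$r=\sqrt{p/n}.$$
Limits are taken along any sequence with $p\to\infty$ and $r\to0$, with $B$, $q$ and $\tau$ fixed. "With high probability" means with probability tending to one. The letter $C$ denotes absolute constants.

## 2 Background

### 2.1 Robust estimation model

Fix $q\in[1,\infty)$ and $\epsilon=\tau r$. We observe i.i.d. $X_1,\dots,X_n\sim P$, where $W_q(P,P_{\theta^*})\le\epsilon$. Equivalently,
$$X_i=\theta^*+Z_i+\Delta_i,\qquad Z_i\sim\mathcal N(0,I_p),\qquad \mathbb E\|\Delta_i\|^q\le\epsilon^q. \tag{1}$$
The pairs $(Z_i,\Delta_i)$ are i.i.d., and $\Delta_i$ may depend on $Z_i$ arbitrarily. We write $\bar X$ and $\bar Z$ for the sample means and $P_n$ for empirical averages.

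We call an estimator *exactly minimax* if, for every $\eta>0$,
$$\sup_{\theta^*,\,P:\ W_q(P,P_{\theta^*})\le\epsilon}\mathbb P\Big(\|\widehat\theta-\theta^*\|^2>(1+\eta)(r^2+\epsilon^2)\Big)\to0 .$$
Theorem 2 justifies the name.

### 2.2 The W-GAN estimator

We use the shallowest discriminator class of Liu and Loh, for which their bound is tightest. It consists of a layer of units $\sigma(w^Tx+b)$, where $\|w\|\le B$ and $\sigma(x)=1/(1+e^{-x})$, followed by a linear output with $\ell_1$-norm at most one. Let
$$\Psi=\{x\mapsto\sigma(ax+b):0\le a\le B,\ b\in\mathbb R\}.$$
The supremum of a linear functional over the class reduces to single units, and $\sigma(-x)=1-\sigma(x)$. The induced distance is therefore
$$d(P,Q)=\sup_{\psi\in\Psi,\,u\in\mathbb S}\big\{\mathbb E_P\psi(u^TX)-\mathbb E_Q\psi(u^TX)\big\},$$
which is symmetric in $P$ and $Q$. The training loss is $\Phi_n(\theta)=d(P_n,P_\theta)$. A *W-GAN estimator* is any estimator satisfying
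$$\Phi_n(\widehat\theta)\le\inf_\theta\Phi_n(\theta)+o(r). \tag{2}$$
It requires no knowledge of $\epsilon$ or $q$.

### 2.3 Related work

Estimators of the form (2) are minimum distance estimators in the sense of Donoho and Liu (1988). Minimax rates for GAN-based versions were obtained by Gao et al. (2019), Liu and Loh (2021), Wang and Tan (2021), and Zhu, Jiao and Jordan (2022). Other procedures for Wasserstein contamination appear in Zhu, Jiao and Steinhardt (2019), Nietert et al. (2024), and Pittas and Pensia (2024). These guarantees all hold up to constant factors.

The closest exact result is due to Chao and Dobriban (2023). They computed the minimax risk of location estimation for $q=2$ and showed that the sample mean attains it. Thus the benchmark $r^2+\epsilon^2$ is not our contribution. Our results concern whether the W-GAN reaches it.

Efficiency on clean data is known for some other robust or adversarial procedures. Examples are the spatial median as the dimension grows (Brown, 1983), GANs with likelihood-type losses (Kaji et al., 2020; Shen et al., 2022), and a Hodges–Lehmann version of Tukey's median (Minsker and Yao, 2026). We know of no exact risk result for the W-GAN under contamination of the same order as the sampling error.

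Our tools come largely from spin glass theory:

- The ground state formula is due to Chen and Sen (2017) and Jagannath and Tobasco (2017).
- Nearly orthogonal near-maximizers are known to exist; see Huang and Sellke (2023). We include a short proof following Chatterjee (2009).
- Averaging over such points to obtain concentration uniformly over bands is an idea of Subag (2018).
- Our replacement argument is of the Lindeberg type; compare Carmona and Hu (2006).

We reduce the contamination to low rank by an energy increment argument in the style of Frieze and Kannan (1999). The resulting threshold is analogous to that of Baik, Ben Arous and Péché (2005).

## 3 A general upper bound

This section gives a condition on the contamination under which the W-GAN can be located to within $o(r)$. The condition compares the contamination with the nonlinear part of the sampling noise.

Let $\mathcal M$ be the set of nondecreasing functions $\mathbb R\to[0,1]$. It is a compact convex subset of $L^2(\phi)$ containing $\Psi$. For $\psi\in\mathcal M$, define
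$$c(\psi)=\mathbb E[N\psi(N)],\qquad \tilde\psi(x)=\psi(x)-\mathbb E\psi(N)-c(\psi)x,\qquad \xi_\psi(s)=\mathbb E[\tilde\psi(N)\tilde\psi(N')],$$
where $N,N'$ are jointly standard normal with correlation $s$. By the Hermite expansion, $\xi_\psi$ has the form $\xi(s)=\sum_{k\ge2}\gamma_k^2s^k$.

For such a series, let $H_\xi$ be the centered Gaussian process on $\mathbb S$ with covariance $\xi(u^Tv)/p$, and put
$$\mathcal E(\xi,h)=\lim_{p\to\infty}\mathbb E\max_{u\in\mathbb S}\{H_\xi(u)+hu_1\}.$$
We abbreviate $\mathcal E(\xi)=\mathcal E(\xi,0)$ and $\mathcal E(\psi)=\mathcal E(\xi_\psi)$, and set $\mathcal E_*=\max_{\psi\in\Psi}\mathcal E(\psi)$. Appendix A shows that these quantities are well defined and that $\mathcal E_*>0$.

Given a deterministic vector $m$, the part of the contamination not explained by a shift by $m$ is
$$S(\psi,u)=\frac1r\Big\{\mathbb E\psi\big(u^T(Z+\Delta)\big)-\mathbb E\psi(N)-c(\psi)\,u^Tm\Big\}.$$

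**Theorem 1.** *There are constants $\lambda\in(0,1/4]$ and $C_*$, depending only on $\min(B,1)$, with the following property. Suppose $\mathbb E\|\Delta\|=O(r)$ and $\|m\|=O(r)$, and let $\kappa\ge0$. Assume that for every $\delta>0$ there are deterministic orthogonal projections $\Pi$, of rank bounded in $n$, such that for all large $n$,*
$$|S(\psi,u)|\le\frac{\mathcal E_*-\mathcal E(\psi)}2+\kappa\|\Pi u\|+\frac\lambda2\|\Pi u\|^2+\delta\qquad\text{for all }\psi\in\Psi,\ u\in\mathbb S. \tag{3}$$
*Then every W-GAN estimator satisfies*
$$\|\widehat\theta-\theta^*-\bar Z-m\|\le(C_*\kappa+o_P(1))\,r .$$
*If $\kappa=0$, then also $\inf_\theta\Phi_n(\theta)=(\mathcal E_*+o_P(1))r$.*

Theorem 1 is proved in Appendix B.

**Remark 1.** The first and third terms of (3) are of order one, yet neither appears in the conclusion. A perturbation of the loss as large as the loss itself can thus leave the estimator unchanged to first order. An argument through the triangle inequality would charge $\sup|S|$ to the error.

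## 4 A general lower bound

The next result provides the benchmark for every order of contamination. For $q=2$ it is an asymptotic counterpart of the bound of Chao and Dobriban (2023).

**Theorem 2.** *For every $q\ge1$, $\tau\ge0$ and $\eta>0$,*
$$\inf_{\tilde\theta}\ \sup_{\theta^*,\,P:\ W_q(P,P_{\theta^*})\le\epsilon}\mathbb P\Big(\|\tilde\theta-\theta^*\|^2\ge(1-\eta)(r^2+\epsilon^2)\Big)\to1 .$$

The proof is in Appendix C.1.

## 5 Location estimation

### 5.1 Below the critical radius

Our main result shows that, for $q>1$, an entire Wasserstein ball of radius proportional to $r$ satisfies (3) with $\kappa=0$.

**Theorem 3.** *Let $B>0$ and $q>1$, and set $\tau_1=2\lambda B^{-2}\sqrt{1-1/q}$. If $\tau\le\tau_1$, then uniformly over the model (1),*
$$\|\widehat\theta-\bar X\|=o_P(r)\qquad\text{and}\qquad\inf_\theta\Phi_n(\theta)=(\mathcal E_*+o_P(1))r.$$
*In particular, every W-GAN estimator is exactly minimax.*

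The proof is in Appendix C.3.

**Remark 2.** Replacing $o(\sqrt{np})$ observations by arbitrary points changes $\Phi_n$ by $o(r)$, which is within the tolerance in (2). The W-GAN therefore keeps the exact minimax error after such a replacement. A single such point can make the error of $\bar X$ arbitrarily large.

### 5.2 Above the critical radius

The restriction on $\tau$ in Theorem 3 cannot be removed, whatever the weight bound.

**Theorem 4.** *Let $B>0$ and $q\ge1$. There are constants $\zeta,K>0$, depending only on $(B,q)$, such that for every $\tau>0$ some contamination (1) gives*
$$\|\widehat\theta-\theta^*\|\ge(1+\zeta)\epsilon-Kr$$
*with high probability. Hence there is $\tau_2(B,q)<\infty$ such that no W-GAN estimator is exactly minimax for $\tau\ge\tau_2$.*

The proof is in Appendix C.4.

**Remark 3.** For the same contamination, the proof shows that a minimizer of the population loss $d(P,P_\theta)$ has bias at least $(1+\zeta-o(1))\epsilon$. This holds for every $\tau>0$. Yet for $q>1$ and $\tau\le\tau_1$, the empirical estimator is centered at $\mathbb E_PX$, which is within $\epsilon$ of $\theta^*$. Below the critical radius, the W-GAN has a smaller bias than its own population version.

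### 5.3 Contamination of order one

The radius $\tau_1$ tends to zero as $q\downarrow1$. At $q=1$, the case studied by Liu and Loh, we still obtain the sharp constant on the sampling error.

**Theorem 5.** *Let $B>0$, $q=1$ and $\tau\ge0$. Uniformly over the model (1),*
$$\|\widehat\theta-\theta^*\|\le(1+o_P(1))\sqrt{p/n}+\tfrac14C_*B\epsilon .$$
*In particular, every W-GAN estimator is exactly minimax when $\epsilon=o(r)$.*

The proof is in Appendix C.2. The next theorem shows that the condition $\epsilon=o(r)$ cannot be relaxed in general.

**Theorem 6.** *There are absolute constants $B_0,\tau_0>0$ with the following property. Let $q=1$, $B\ge B_0$ and $n\ge5^p$. For every $\tau>0$ and every W-GAN estimator,*
$$\sup_{\theta^*,\,P:\ W_1(P,P_{\theta^*})\le\epsilon}\mathbb P\Big(\|\widehat\theta-\theta^*\|^2\ge r^2+\big(\epsilon+\tfrac12\min(\epsilon,\tau_0r)\big)^2\Big)\to1 .$$

The proof is in Appendix C.5.

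**Remark 4.** The adversary in Theorem 6 moves points of atypically small norm. Such points lie in the steep region of nearly all the discriminators that fit the noise best, so displacing them has twice the usual effect. They are exponentially rare, and only a budget of order one can be concentrated on them at no extra cost.

## 6 Discussion and future work

For contamination of every order $q>1$, the W-GAN loses nothing to first order below a radius proportional to $\sqrt{p/n}$. It loses a constant factor above another such radius. For $q=1$, the first regime can disappear.

Several questions are not settled here. We have not shown that a single critical value separates the two regimes, and the constants $\tau_1$ and $\tau_2$ do not match. For $q=1$, we do not know whether exact minimaxity holds at small fixed $\tau$ when $B$ is small or $n$ is subexponential in $p$. Our results also do not cover discriminators with additional ReLU layers. The obstacle is that we need the discriminators that best fit the noise to have a nonzero linear component, which we obtain from monotonicity. Finally, like Liu and Loh, we assume that the training problem (2) can be solved.

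## Appendix A: The noise landscape

Besides Dudley's bound and standard concentration inequalities, we use two published results.

**Fact 1** (Chen and Sen, 2017, Theorem 1). Let $\xi(s)=\sum_{k\ge2}\gamma_k^2s^k$ be a nonzero polynomial. Then $\mathcal E(\xi,h)$ exists and
$$2\mathcal E(\xi,h)=\min_{\ell,\alpha}\Big\{(\xi'(1)+h^2)\ell-\int_0^1\xi''(s)\bar\alpha(s)\,ds+\int_0^1\frac{ds}{\ell-\bar\alpha(s)}\Big\}.$$
Here $\alpha$ is nonnegative, nondecreasing and right-continuous on $[0,1)$, $\bar\alpha(s)=\int_0^s\alpha$, and $\ell>\bar\alpha(1)$.

**Fact 2** (Chernozhukov et al., 2014, Corollary 5.1). Let $\mathcal F$ be a pointwise measurable class bounded by one. Suppose its $\delta$-covering number in $L^2(Q)$ is at most $(C/\delta)^{Cp}$ for all $Q$ and $\delta\le1$. If $\sup_{\mathcal F}\mathbb Ef^2\le v^2\le1$, then
$$\mathbb E\sup_{f\in\mathcal F}|(P_n-\mathbb E)f|\le C\Big(v\sqrt{\log(2/v)}\,r+\log(2/v)\,r^2\Big).$$

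The functions $\sigma(w^Tx+b)$ form a VC-subgraph class of index $O(p)$. Fact 2 therefore applies to them and to their differences.

### A.1 Ground state energies

Call $\xi(s)=\sum_{k\ge2}\gamma_k^2s^k$ *admissible* if $\xi(1)-\xi(s)\le C_0\sqrt{1-s}$ on $[0,1]$ for some $C_0$. In that case $\sqrt p\,H_\xi$ has covering numbers at most $(C_0'/\delta^2)^p$, with $C_0'$ depending only on $C_0$. Dudley's bound gives
$$\mathbb E\sup|H_\xi|\le\omega(\xi(1)), \tag{4}$$
where $\omega$ depends only on $C_0$ and $\omega(v)\to0$ as $v\to0$. The tails of an admissible series are admissible with the same $C_0$. Hence $\mathcal E(\xi,h)$ exists and is the limit of its values at the polynomial truncations of $\xi$.

Every $\psi\in\mathcal M$ agrees almost everywhere with a mixture of the thresholds $\psi_b=\mathbf 1\{\cdot>b\}$, $b\in[-\infty,\infty]$. So for $s\in[0,1]$,
$$2(\xi_\psi(1)-\xi_\psi(s))\le\mathbb E(\psi(N)-\psi(N'))^2\le\sup_b\mathbb P(b\text{ lies between }N\text{ and }N')\le C\sqrt{1-s}.$$
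Thus $\xi_\psi$ is admissible with an absolute constant. The same holds for the series associated with a difference of two elements of $\mathcal M$.

**Lemma 1.** *Let $\xi,\xi_1,\xi_2$ be admissible and nonzero.*

*(i) $\mathcal E(\xi)\ge\sqrt{\xi(1)}$ and $\mathcal E(\xi,h)\le\mathcal E(\xi)\,(1+h^2/\xi(1))$.*

*(ii) If $\xi_1(1)-\xi_1(s)\le a^2(\xi_2(1)-\xi_2(s))$ on $[0,1]$ for some $a>0$, then $\mathcal E(\xi_1)\le a\,\mathcal E(\xi_2)$.*

*(iii) The map $\psi\mapsto\mathcal E(\psi)$ is continuous and convex on $\mathcal M$. Its unique maximizer is $\psi_0=\mathbf 1\{\cdot>0\}$.*

*Proof.* First let $\xi$ be a polynomial. After integration by parts, the expression in Fact 1 is $h^2\ell+I+\int_0^1(\ell-\bar\alpha)^{-1}$, where
$$I=\xi'(1)(\ell-\bar\alpha(1))+\int_{[0,1)}(\xi(1)-\xi(s))\,d\alpha(s)$$
and $d\alpha$ has an atom $\alpha(0)$ at zero. Convexity gives $\xi'(1)\ge\xi(1)$ and $\xi(1)-\xi(s)\ge(1-s)\xi(1)$, so $I\ge\xi(1)\ell$. At the minimizer for $h=0$, we therefore have $2\mathcal E(\xi)\ge\xi(1)\ell+1/\ell$. This gives the first claim of (i), and also $\ell\le2\mathcal E(\xi)/\xi(1)$. Using the same $(\ell,\alpha)$ for general $h$ gives the second claim. Both pass to admissible $\xi$ by truncation.

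For (ii), scaling reduces to $a=1$. The polynomial case follows because $I$ is monotone in the increments $\xi(1)-\xi(s)$. In general, fix a nonzero truncation of $\xi_1$ and multiply it by a constant less than one. Its divided difference $(\xi(1)-\xi(s))/(1-s)$ is then strictly below that of $\xi_2$ on $[0,1]$. The divided differences of the truncations of $\xi_2$ are continuous and increase to that of $\xi_2$. By compactness, one of them already dominates. Now apply the polynomial case and take limits.

For (iii), continuity follows from (4) applied to differences. Convexity holds because the processes can be realized linearly in $\psi$. For a threshold, with $y=b^2$, Plackett's identity gives
$$2\pi(\xi_{\psi_b}(1)-\xi_{\psi_b}(s))=\int_s^1\Big(\frac{e^{-y/(1+x)}}{\sqrt{1-x^2}}-e^{-y}\Big)dx .$$
For $y>0$ and $0\le s<1$, the derivative in $y$ is strictly less than
$$e^{-y}\Big(1-s-\int_s^1\frac{dx}{(1+x)\sqrt{1-x^2}}\Big)=e^{-y}\Big(1-s-\sqrt{\tfrac{1-s}{1+s}}\Big)\le0 .$$
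For $b\neq0$, the ratio of the increments for $\psi_b$ and $\psi_0$ is thus less than one on $[0,1)$. It tends to $e^{-b^2/2}<1$ as $s\to1$, so its supremum is less than one. Part (ii) gives $\mathcal E(\psi_b)<\mathcal E(\psi_0)$. Jensen's inequality for mixtures of thresholds completes the proof. ∎

The closure of $\Psi$ adds only the constants $0$ and $1$. Hence $\mathcal E_*$ is positive and is attained at some $\psi_*\in\Psi$.

We can now fix the constants. Let $e_0=\mathcal E(\sigma(\min(B,1)\,\cdot))$, so that $0<e_0\le\mathcal E_*$. Let $\mathcal M_0=\{\psi\in\mathcal M:\mathcal E(\psi)\ge e_0/2\}$. This set is compact and contains no constant function, so
$$c_*=\min_{\mathcal M_0}c(\psi)\qquad\text{and}\qquad\lambda=\min\Big\{\frac14,\ \frac{e_0}4,\ \min_{\mathcal M_0}\frac{\xi_\psi(1)}{4\mathcal E(\psi)}\Big\}$$
are positive and depend only on $\min(B,1)$. For all $\psi\in\Psi$ and $h\ge0$,
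$$\mathcal E(\xi_\psi,h)\le\frac{\mathcal E_*+\mathcal E(\psi)}2+\frac{h^2}{4\lambda}. \tag{5}$$
On $\mathcal M_0$ this follows from Lemma 1(i). Off $\mathcal M_0$, use $\mathcal E(\xi_\psi,h)\le\mathcal E(\psi)+h$ and $h\le e_0/4+h^2/e_0$.

### A.2 Nearly orthogonal near-maximizers

Call unit vectors $y_1,\dots,y_J$ a *$J$-frame* if $|y_i^Ty_j|\le1/J$ for $i\ne j$.

**Lemma 2.** *If $\xi(s)=\sum_{k\ge2}\gamma_k^2s^k$ is a nonzero polynomial and $J$ is fixed, then*
$$\liminf_{p\to\infty}\ \mathbb E\max_{J\text{-frames}}\frac1J\sum_{j=1}^JH_\xi(y_j)\ge\mathcal E(\xi).$$

*Proof.* Realize $H=H_\xi$ as a linear function of a finite-dimensional standard Gaussian vector $\Gamma$. Fix $\beta>0$, and let $\mu_\Gamma$ be the probability measure on $\mathbb S$ with density proportional to $e^{\beta pH}$.

Let $\Gamma,\Gamma'$ have correlation $\rho$. Given them, draw $u^1,u^2\sim\mu_\Gamma$ and $v^1,v^2\sim\mu_{\Gamma'}$ independently. Put $R_{ij}=(u^i)^Tv^j$ and $R=R_{11}$. Gaussian integration by parts gives
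$$\frac{d}{d\rho}\mathbb E_\rho f(R)=\beta^2p\,\mathbb E_\rho\big[f(R)\big(\xi(R_{11})-\xi(R_{12})-\xi(R_{21})+\xi(R_{22})\big)\big].$$
Take $f(R)=e^{xpR^2}$ with $x\ge0$. We have $|\xi(s)|\le\xi(1)s^2$. The $R_{ij}$ share one law, so rearrangement gives $\mathbb E[f(R)R_{ij}^2]\le\mathbb E[f(R)R^2]$. It follows that
$$\rho\mapsto\mathbb E_\rho\exp\big((\tfrac14-4\beta^2\xi(1)\rho)\,pR^2\big)$$
is nonincreasing on $[0,\rho_0]$, where $\rho_0=\min\{1/2,\,1/(32\beta^2\xi(1))\}$. At $\rho=0$, the two points are independent and uniform, so the expectation is at most $\mathbb Ee^{N^2/4}=\sqrt2$. Jensen's inequality yields $\mathbb E_{\rho_0}R^2\le3/p$.

Expanding the entries of $\int uu^Td\mu_\Gamma$ in Hermite polynomials shows that $\mathbb E_\rho R^2$ is a power series in $\rho$. Its coefficients are nonnegative and sum to at most one. Hölder's inequality gives $\mathbb E_{\rho_0^a}R^2\le(3/p)^a$ for $0<a\le1$. Therefore $\mathbb E_\rho R^2\to0$ for every $\rho\in[0,1)$.

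Given $\Gamma$, draw conditionally independent $\Gamma^1,\dots,\Gamma^J$, each with correlation $\rho$ to $\Gamma$. Then draw $y_j\sim\mu_{\Gamma^j}$ independently. The $\Gamma^j$ have pairwise correlation $\rho^2$, so the $y_j$ form a $J$-frame with high probability. Moreover,
$$\mathbb EH(y_j)=\rho\,\mathbb E\int H\,d\mu_\Gamma\ge\frac{\rho}{\beta p}\,\mathbb E\log\int e^{\beta pH(u)}du,$$
where $du$ is the uniform probability measure. A cap of radius $\delta\le1$ has measure at least $(\delta/3)^p$. Restricting the integral to a cap around the maximizer gives
$$\mathbb EH(y_j)\ge\rho\Big(\mathbb E\max H-\mathbb E\sup_{\|u-v\|\le\delta}|H(u)-H(v)|-\frac{\log(3/\delta)}\beta\Big).$$
The middle term vanishes as $\delta\to0$, uniformly in $p$, by Dudley's bound. The event that the $y_j$ do not form a frame contributes $o(1)$, since $\mathbb E\sup H^2=O(1)$. Let $p\to\infty$, then $\beta\to\infty$, $\delta\to0$ and $\rho\to1$. ∎

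### A.3 Gaussian approximation

The nonlinear part of the sampling noise is
$$G_n(\psi,u)=\frac1{\sqrt{np}}\sum_{i=1}^n\tilde\psi(u^TZ_i).$$
Let $H(\psi,u)$ be the centered Gaussian process with the same covariance. For fixed $\psi$, it has the law of $H_{\xi_\psi}$.

**Lemma 3.** *Let $(U_i)_{i\in\mathcal I}$ be nonempty deterministic subsets of $\Psi\times\mathbb S$, with $\log|\mathcal I|=O(p)$. Let $V$ be a bounded deterministic function on $\Psi\times\mathbb S$, and put $T(G)=\min_i\sup_{U_i}(G+V)$. Then $\mathbb E\chi(T(G_n))-\mathbb E\chi(T(H))\to0$ for every bounded $\chi$ with three bounded derivatives.*

*Proof.* Give $\Psi\times\mathbb S$ the $L^2$ distance between the variables $\psi(u^TZ)$. This distance dominates both $\|c(\psi)u-c(\psi')u'\|$ and the distance between the nonlinear parts, since these are orthogonal projections. By Fact 2 and Dudley's bound, the expected oscillations of $G_n$ and $H$ at scale $\delta$ are at most $C\delta\sqrt{\log(2/\delta)}+o(1)$.

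It therefore suffices to treat $\min_i\max_j(y_j+V_{ij})$. Here $j$ ranges over a $\delta$-net of cardinality $e^{O(p)}$, the vector $y$ holds the values of the process on the net, and $V_{ij}\in[-\infty,\infty)$. With $\Lambda=\beta p$, this statistic is within $O(1/\beta)$ of
$$T_\beta(y)=-\frac1\Lambda\log\sum_i\Big(\sum_je^{\Lambda(y_j+V_{ij})}\Big)^{-1}.$$

Let $\mu_{ij}(y)\propto e^{\Lambda(y_j+V_{ij})}$ be normalized over $j$. Let $\rho_i(y)\propto(\sum_je^{\Lambda(y_j+V_{ij})})^{-1}$ be normalized over $i$, and set $\pi_{ij}=\rho_i\mu_{ij}$. For $k\le3$, the $k$th derivative of $T_\beta$ in direction $x$ is $\Lambda^{k-1}$ times a fixed linear combination of products of $\rho$-averages of products of $\mu_i$-moments of $x$. Each term has total degree $k$. By Hölder's inequality,
$$\Big|\frac{d^3}{ds^3}\chi(T_\beta(y+sx))\Big|\le C_\chi\Lambda^2\sum_{i,j}\pi_{ij}(y+sx)|x_j|^3 .$$
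Put $z=\Lambda sx$ and $M_i=\sum_j\mu_{ij}e^{z_j}$, with all weights evaluated at $y$. Jensen's inequality gives
$$\pi_{ij}(y+sx)=\frac{\pi_{ij}e^{z_j}M_i^{-2}}{\sum_l\rho_lM_l^{-1}}\le\pi_{ij}e^{z_j}\Big(\sum_k\mu_{ik}e^{-2z_k}\Big)\Big(\sum_{l,k'}\pi_{lk'}e^{z_{k'}}\Big).$$

Now replace the $n$ summands of $G_n$, one at a time, by independent Gaussian vectors with the same mean and covariance. The first two Taylor terms cancel in expectation. At each step, the summand $x$ is independent of the sum $y$ of the others, and each $\sqrt{np}\,x_j$ is sub-Gaussian with an absolute constant. Once $\Lambda/\sqrt{np}=\beta r\le1$, Hölder's inequality gives
$$\mathbb E\big[|x_j|^3e^{z_j-2z_k+z_{k'}}\big]\le C(np)^{-3/2}\qquad\text{for all }s\in[0,1].$$
The total replacement error is $O(n\Lambda^2(np)^{-3/2})=O(\beta^2r)\to0$. Finally, let $\beta\to\infty$ and then $\delta\to0$. ∎

### A.4 Two properties of the landscape

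**Lemma 4.** *Let $\Pi$ be deterministic orthogonal projections of rank at most a fixed $k$. Fix $\delta>0$ and $t\in(0,1/2]$. There is an absolute constant $C_1$ such that, with high probability, both of the following hold.*

*(a) For all $\psi\in\Psi$ and $u\in\mathbb S$,*
$$G_n(\psi,u)\le\tfrac12(\mathcal E_*+\mathcal E(\psi))-\lambda\|\Pi u\|^2+\delta.$$

*(b) For every $v\in\mathbb S$, there is $u\in\mathbb S$ with*
$$u^Tv\ge t/2-\delta,\qquad\|\Pi u\|\le t+\delta,\qquad G_n(\psi_*,u)\ge\mathcal E_*-C_1t^2-\delta .$$

*Proof.* By Lemma 3, it suffices to prove both statements for $H$, for every $\delta$. For (a), apply that lemma with a single set. For (b), let the index $v$ run over a $\delta$-net of $\mathbb S$, and define $U_v$ by $\psi=\psi_*$ and the first two inequalities.

(a) Fix $\psi$ and a deterministic vector $z$ of fixed norm. Rotation invariance, Gaussian concentration and (5) give
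$$\max_u\{H(\psi,u)+z^Tu\}\le\tfrac12(\mathcal E_*+\mathcal E(\psi))+\frac{\|z\|^2}{4\lambda}+o_P(1).$$
The set $\Psi$ and the ball of radius $2\lambda$ in the range of $\Pi$ have nets whose size does not depend on $p$. By the oscillation bound in Lemma 3 and the continuity of $\mathcal E$, the inequality holds uniformly over both sets. Given $u$, choose $z=2\lambda\Pi u$.

(b) By (4), we may replace $\xi_{\psi_*}$ by a polynomial truncation $\xi$ at an arbitrarily small cost. Note that $\xi(1)\le1/4$. Let $s=\sqrt{1-t^2}$, and for $e\in\mathbb S$ define
$$A_e=\max\Big\{\frac1J\sum_jH_\xi(te+sy_j):\ y_1,\dots,y_J\text{ is a }J\text{-frame in }e^\perp\Big\}.$$

We first bound $\mathbb EA_e$. The process $y\mapsto H_\xi(te+sy)$ has covariance $\xi(t^2+s^2y^Ty')/p$. In law, it is a sum of three independent centered processes: a constant, a linear function, and a process with series
$$\xi_t(x)=\xi(t^2+s^2x)-\xi(t^2)-s^2\xi'(t^2)x .$$
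By Jensen's inequality, dropping the first two can only decrease $\mathbb EA_e$. Lemma 2 in dimension $p-1$ then gives $\mathbb EA_e\ge\mathcal E(\xi_t)-o(1)$. On $[0,1]$ we have $\xi_t''(x)=s^4\xi''(t^2+s^2x)\ge s^4\xi''(x)$, and $\xi_t'(0)=\xi'(0)=0$. Hence $\mathcal E(\xi_t)\ge(1-t^2)\mathcal E(\xi)$ by Lemma 1(ii).

Each average in the definition of $A_e$ has variance at most
$$\frac1{4p}\Big(\frac1J+\big(t^2+\tfrac1J\big)^2\Big)\le\frac{t^4}{2p}$$
when $J$ is large. Gaussian concentration gives $\mathbb P(A_e<\mathbb EA_e-2t^2)\le e^{-4p}$. Take a union bound over a $1$-net of $\mathbb S$, which has at most $3^p$ points. With high probability, every $e$ in the net satisfies
$$A_e\ge\mathcal E(\xi)-(\mathcal E(\xi)+2)t^2-o(1),$$
and also $\max H_\xi\le\mathcal E(\xi)+o(1)$.

Given $v$, choose $e$ in the net with $e^Tv\ge1/2$, and take a frame attaining $A_e$. By Markov's inequality, at least half of the indices satisfy
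$$H_\xi(te+sy_j)\ge\mathcal E(\xi)-2(\mathcal E(\xi)+2)t^2-o(1).$$
The Gram matrix of a frame has operator norm at most $2$, so
$$\sum_j\big((y_j^Tv)^2+\|\Pi y_j\|^2\big)\le2(k+1).$$
If $J>4(k+1)/\delta^2$, one of those indices also has $|y_j^Tv|\le\delta$ and $\|\Pi y_j\|\le\delta$. The point $u=te+sy_j$ proves (b), with $C_1=2(\mathcal E(\psi_0)+2)$. ∎

## Appendix B: Proof of Theorem 1

We begin with the usual minimum distance bound. There is a constant $K_B$ such that, whenever $d(P,P_{\theta_1})\to0$, with high probability
$$\|\widehat\theta-\theta_1\|\le K_B\big(d(P,P_{\theta_1})+r\big). \tag{6}$$
Indeed, (2) gives $d(P_{\widehat\theta},P_{\theta_1})\le2d(P,P_{\theta_1})+2d(P_n,P)+o(r)$. By Fact 2 and McDiarmid's inequality, $d(P_n,P)\le Cr$ with high probability. Also
$$d(P_{\widehat\theta},P_{\theta_1})\ge\mathbb E_N\,\sigma\big(B(N+\|\widehat\theta-\theta_1\|)\big)-\tfrac12 .$$
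The right side is increasing in $\|\widehat\theta-\theta_1\|$, and it vanishes at zero with positive derivative. This proves (6).

Translate so that $\theta^*=0$. Since $d(P,P_0)\le\frac B4\mathbb E\|\Delta\|=O(r)$, the vector $\widehat h=(\widehat\theta-\bar Z-m)/r$ has norm $O_P(1)$.

The variables $\psi(u^TX)-\psi(u^TZ)$ have second moment at most $\frac B4\mathbb E\|\Delta\|\to0$. By Fact 2, their centered empirical averages are uniformly $o_P(r)$. Hence, uniformly in $(\psi,u)$,
$$P_n\psi(u^TX)=\mathbb E\psi(N)+c(\psi)u^T(\bar Z+m)+rG_n(\psi,u)+rS(\psi,u)+o_P(r).$$
Stein's identity gives $c(\psi)=\mathbb E\psi'(N)$, so
$$\mathbb E\psi(N+u^T\theta)=\mathbb E\psi(N)+c(\psi)u^T\theta+O(\|\theta\|^2).$$
Uniformly over $h$ of bounded norm, we obtain $\Phi_n(\bar Z+m+rh)=r(F(h)+o_P(1))$, where
$$F(h)=\sup_{\psi,u}\big\{G_n(\psi,u)+S(\psi,u)-c(\psi)u^Th\big\}.$$
In particular, $F(\widehat h)\le F(0)+o_P(1)$.

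Suppose $\kappa>0$. Set $t=\min(\kappa,1/2)$, fix $\delta<t/2$, and take $\Pi$ as in (3). By Lemma 4(a) and $\lambda\le1/4$, with high probability,
$$F(0)\le\mathcal E_*+\max_{0\le x\le1}\Big(\kappa x-\frac\lambda2x^2\Big)+2\delta\le\mathcal E_*+\frac{\kappa t}{2\lambda}+2\delta. \tag{7}$$
Next apply Lemma 4(b) with $v=-\widehat h/\|\widehat h\|$, or with any $v$ if $\widehat h=0$. The first term of (3) vanishes at $\psi_*$, so
$$F(\widehat h)\ge\mathcal E_*-C_1t^2-\kappa(t+\delta)-\frac\lambda2(t+\delta)^2-2\delta+c_*\|\widehat h\|\Big(\frac t2-\delta\Big). \tag{8}$$
Compare (7) with (8) and let $\delta\to0$. Since $t\le\kappa$,
$$\|\widehat h\|\le C_*\kappa+o_P(1),\qquad C_*=\frac2{c_*}\Big(\frac1{2\lambda}+C_1+2\Big).$$
If (3) holds with $\kappa=0$, it holds with every $\kappa>0$, so $\|\widehat h\|=o_P(1)$. In that case (7) and (8) also give $F(\widehat h)=\mathcal E_*+o_P(1)$. ∎

## Appendix C: Proofs for location estimation

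Upper bounds are proved along an arbitrary sequence of pairs $(\theta^*,P)$, which gives uniformity. We use the bounds $0\le\psi'\le B/4$ and $|\psi''|\le B^2/10$, valid on $\Psi$. When $\tau=0$, we have $S=0$ for $m=0$, and Theorems 3 and 5 follow directly from Theorem 1. In their proofs we therefore assume $\tau>0$ and write $D=\Delta/\epsilon$.

### C.1 Proof of Theorem 2

Draw $\mu\sim\mathcal N(0,I_p)$ and, independently, $v$ uniform on $\mathbb S$. Set $P=P_\mu$ and $\theta^*=\mu-\epsilon v$, so that $W_q(P,P_{\theta^*})\le\epsilon$.

The posterior of $\mu$ is Gaussian with covariance $I_p/(n+1)$. By Anderson's inequality, $w=\tilde\theta-\mu$ satisfies
$$\mathbb P\big(\|w\|^2\le(1-\eta/2)r^2\big)\le\mathbb P\big(\chi^2_p\le(1-\eta/2)(n+1)r^2\big)\to0 . \tag{9}$$
Since $v$ is independent of $w$, we have $\|w+\epsilon v\|^2=(\|w\|^2+\epsilon^2)(1+o_P(1))$. Both estimates are uniform over estimators. The supremum in the theorem is at least the average under this prior. ∎

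### C.2 Proof of Theorem 5

The matrix $A=\mathbb E[DD^T/\|D\|]$, with $0/0=0$, is positive semidefinite and has trace at most one. Let $\Pi_0$ project onto its eigenspaces with eigenvalues above $\delta^2$. Its rank is at most $\delta^{-2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E|v^TD|\le(\mathbb E\|D\|\cdot v^TAv)^{1/2}\le\delta\qquad\text{whenever }\|v\|\le1\text{ and }\Pi_0v=0. \tag{10}$$
With $m=0$, it follows that
$$|S(\psi,u)|\le\frac{B\tau}4\,\mathbb E|u^TD|\le\frac{B\tau}4(\|\Pi_0u\|+\delta).$$
Apply Theorem 1 with $\kappa=B\tau/4$, and use $\|\bar Z\|=(1+o_P(1))r$. If $\epsilon=o(r)$, the resulting bound holds with every fixed $\tau>0$. ∎

### C.3 Proof of Theorem 3

Take $m=\mathbb E\Delta$. For $\psi\in\Psi$, put $g=\psi'-c(\psi)$. Then $\mathbb Eg(N)=0$, $|g|\le B/4$, and $g$ is $(B^2/10)$-Lipschitz. Since
$$|\psi(x+y)-\psi(x)-\psi'(x)y|\le C_B|y|^{\min(q,2)}$$
and $q>1$, we have uniformly
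$$S(\psi,u)=\tau\,\mathbb E[g(u^TZ)\,u^TD]+o(1). \tag{11}$$

*Step 1: reduction to low rank.* Fix $\delta>0$. Choose $M$ with $M^{1-q}\le\delta$, and let $D'=D\,\mathbf 1\{\|D\|\le M\}$. Then $\mathbb E\|D-D'\|\le\delta$.

For a projection $\Pi$, write $g_\Pi=\mathbb E[g(u^TZ)\mid\Pi Z]$. Start with $\Pi=\Pi_0$ from (10). If some $(\psi,u)$ satisfies
$$\big|\mathbb E[(g(u^TZ)-g_\Pi)\,u^TD']\big|>\delta, \tag{12}$$
replace $\Pi$ by the projection $\Pi'$ onto the span of $u$ and the range of $\Pi$, and repeat.

The variable $g(u^TZ)-g_\Pi$ is a function of $\Pi'Z$ and is orthogonal to all functions of $\Pi Z$. Its $L^2$ norm is at most $B/4$. Thus (12) implies
$$\mathbb E\big\|\mathbb E[D'\mid\Pi'Z]-\mathbb E[D'\mid\Pi Z]\big\|^2\ge(4\delta/B)^2 .$$
Each step raises $\mathbb E\|\mathbb E[D'\mid\Pi Z]\|^2$ by at least this amount, and that quantity never exceeds $M^2$. The procedure stops at a deterministic $\Pi$ of rank at most $\delta^{-2}+(MB/4\delta)^2$.

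For this $\Pi$, inequality (12) fails for all $(\psi,u)$. Also, (10) applies to $v=u-\Pi u$. Therefore
$$\big|\mathbb E[g(u^TZ)u^TD]-\mathbb E[g_\Pi\,(\Pi u)^TD']\big|\le(1+B/2)\delta. \tag{13}$$

*Step 2: the remaining term is quadratically small.* Write $t=\|\Pi u\|$ and $(\Pi u)^TZ=tN_1$, with $N_1$ standard normal. Let $N',N''$ be further independent standard normals. Since $\mathbb Eg(N)=0$,
$$g_\Pi=\mathbb E\Big[g\big(tN_1+\sqrt{1-t^2}N'\big)-g\big(tN''+\sqrt{1-t^2}N'\big)\ \Big|\ N_1\Big].$$
Hence $|g_\Pi|\le\frac{B^2}{10}t(|N_1|+1)$. Let $q'=q/(q-1)$. Hölder's inequality and $\|N\|_{L^{q'}}\le\sqrt{q'}$ give
$$\big|\mathbb E[g_\Pi\,(\Pi u)^TD']\big|\le\frac{B^2}{10}(\sqrt{q'}+1)\,t^2\le\frac{B^2\sqrt{q'}}5\|\Pi u\|^2. \tag{14}$$

*Step 3: conclusion.* For $\tau\le\tau_1$, we have $\tau B^2\sqrt{q'}/5\le\lambda/2$. Since $\delta$ is arbitrary, (11), (13) and (14) give (3) with $\kappa=0$. Theorem 1 yields the limit of the training loss and
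$$\widehat\theta-\theta^*=\bar Z+m+o_P(r).$$
For every $M$, truncation gives $\mathbb E\|P_nD-\mathbb ED\|\le2M^{1-q}+M/\sqrt n$. So $\bar X-\theta^*$ has the same expansion. Finally, $\|m\|\le\epsilon$ and $m^T\bar Z=O_P(\epsilon/\sqrt n)=o_P(r^2)$. Hence
$$\|\widehat\theta-\theta^*\|^2=r^2+\|m\|^2+o_P(r^2)\le(1+o_P(1))(r^2+\epsilon^2).\qquad∎$$

### C.4 Proof of Theorem 4

Take $\theta^*=0$, and write $Z_{(1)}$ for the first coordinate of $Z$. With $K_B$ from (6), put $T=3K_B/2$ and $f=\mathbf 1_{[-T,T]}/\phi$. This function is bounded, and $\mathbb Ef(N)=3K_B$. Hence
$$\|1-\eta f(N)\|_{L^q}=1-3K_B\eta+O(\eta^2).$$
Fix $\eta>0$ so small that this norm is at most $1-2\zeta$, where $\zeta=K_B\eta<1/2$. Define
$$\epsilon_0=\frac\epsilon{1-2\zeta},\qquad\Delta=\epsilon_0\big(1-\eta f(Z_{(1)})\big)e_1,\qquad\theta_1=\epsilon_0e_1.$$
Then (1) holds. By Taylor's theorem, uniformly in $(\psi,u)$,
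$$\mathbb E\psi(u^T(Z+\Delta))-\mathbb E\psi(u^T(Z+\theta_1))=-\eta\epsilon_0\,\mathbb E[u_1\psi'(u^TZ)f(Z_{(1)})]+O(\epsilon^2).$$
Given the other coordinates of $Z$, the last expectation has the form $\int_{-T}^Tu_1\psi'(u_1x+y)\,dx$. This is an increment of $\psi$, so its absolute value is at most one. Thus $d(P,P_{\theta_1})\le\eta\epsilon_0+O(\epsilon^2)$.

By (6), with high probability,
$$\|\widehat\theta\|\ge(1-\zeta)\epsilon_0-(K_B+1)r\ge(1+\zeta)\epsilon-(K_B+1)r .$$
For large $\tau$, we have $(1+\zeta)\tau-K_B-1>\sqrt{1+\tau^2}$, which proves the theorem. For a population minimizer, (6) holds without the term $r$, which gives Remark 3. ∎

### C.5 Proof of Theorem 6

*Constants.* For $B\ge1$, both $\lambda$ and $C_*$ are absolute. For $\psi\in\mathcal M$, define
$$\upsilon(\psi)=2\,\big|\mathbb E[N\psi(N/2)]-c(\psi)\big|.$$
This function is continuous on $\mathcal M$, is at most one, and vanishes at $\psi_0$. On $\Psi$ it equals $|\mathbb E\psi'(N/2)-2c(\psi)|$, by Stein's identity.

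By Lemma 1(iii) and compactness, there is $a_0>0$ such that $\upsilon(\psi)\ge1/(4C_*)$ implies $\mathcal E(\psi)\le\mathcal E(\psi_0)-2a_0$. Since $\sigma(B\,\cdot)\to\psi_0$ in $L^2(\phi)$, there is $B_0\ge1$ such that $\mathcal E_*\ge\mathcal E(\psi_0)-a_0$ for $B\ge B_0$. Set $\tau_0=\min(a_0/2,\lambda/4)$ and $\tau'=\min(\tau,\tau_0)$.

*The contamination.* Write $z_\perp$ for the last $p-1$ coordinates of $z$. Let
$$L(z_\perp)=2^{p-1}e^{-3\|z_\perp\|^2/2}$$
be the density of $\mathcal N(0,I_{p-1}/4)$ with respect to $\mathcal N(0,I_{p-1})$. Both $L$ and its Lipschitz constant are at most $2^p$. Take
$$\Delta=r\big(\tau-\tau'+\tau'L(Z_\perp)\big)e_1,\qquad m=(\tau+\tau')re_1.$$
Then $\mathbb E\|\Delta\|=\epsilon$. Also $\mathbb E\|\Delta\|^2\le2^p\epsilon^2=o(r)$, because $n\ge5^p$.

*The first coordinate.* Taylor's theorem gives
$$S(\psi,u)=\tau'u_1\big(\mathbb E\psi'(s_uN)-2c(\psi)\big)+o(1),\qquad s_u^2=\frac{1+3u_1^2}4.$$
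The densities of $s_uN$ and $N/2$ differ by at most $2u_1^2$ everywhere, and $\int\psi'\le1$. Consequently,
$$|S(\psi,u)|\le\tau'\upsilon(\psi)|u_1|+2\tau'u_1^2+o(1)\le\frac{\mathcal E_*-\mathcal E(\psi)}2+\frac{\tau'}{4C_*}|u_1|+\frac\lambda2u_1^2+o(1).$$
In the last step, if $\upsilon(\psi)\ge1/(4C_*)$, we used $\tau'\le a_0/2\le(\mathcal E_*-\mathcal E(\psi))/2$.

Apply Theorem 1 with $\Pi=e_1e_1^T$ and $\kappa=\tau'/(4C_*)$. Since $e_1^T\bar Z=o_P(r)$, we obtain, uniformly in $\theta^*$,
$$e_1^T(\widehat\theta-\theta^*)\ge\big(\tau+\tfrac34\tau'-o_P(1)\big)r. \tag{15}$$

*The other coordinates.* We show that no estimator can compensate for (15) elsewhere. Set $e_1^T\theta^*=0$ and draw $\theta^*_\perp\sim\mathcal N(0,I_{p-1})$. The vectors $X_{i\perp}=\theta_\perp^*+Z_{i\perp}$ are uncontaminated. Given these vectors and $\theta^*$, the first coordinates are independent normals with unit variance and means
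$$r\big(\tau-\tau'+\tau'L(X_{i\perp}-\theta^*_\perp)\big).$$
Replace $\theta^*_\perp$ by $\bar X_\perp$ in these means. The vector of means moves by at most
$$\sqrt n\,\tau r\,2^p\|\bar Z_\perp\|=O_P(p2^p/\sqrt n)=o_P(1).$$
The joint law of the parameter and the data therefore changes by $o(1)$ in total variation.

After the replacement, the first coordinates are conditionally independent of $\theta^*$ given the $X_{i\perp}$. The posterior of $\theta^*_\perp$ is then Gaussian with covariance $I_{p-1}/(n+1)$. As in (9),
$$\|\widehat\theta_\perp-\theta^*_\perp\|^2\ge(1-o_P(1))r^2 .$$
This bound transfers back to the original law. Together with (15), it shows that the event in the theorem has probability tending to one under the prior, and hence in the worst case over $\theta^*$. ∎
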